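# Margins Without Probabilities: Output Codes of Nearly Optimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In error correcting output codes (ECOC), the margins of the binary classifiers are often turned into probabilities before decoding. We ask how much the probabilities are needed. For $Q$ classes and any $0<\varepsilon\le1/2$, we construct a code with entries in $\{-1,0,1\}$ and $\varepsilon^{-2}\log Q\cdot\mathrm{polylog}(1/\varepsilon)$ columns. For every distribution, the signs of its optimal binary classifiers identify a class whose probability is within $\varepsilon$ of the largest. The decoder uses linear programming and tolerates a small excess hinge loss. For $Q^{-1/2}\le\varepsilon\le1/10$ this length is optimal up to the polylogarithmic factor, which is large, even among schemes whose classifiers return exact probabilities. We also analyze the standard sparse random code with $S$ columns. With high probability, Hamming decoding has excess error $O(\sqrt r+(\log Q/S)^{1/3})$, where $r$ is the average excess error of the binary classifiers. When $Q$ exceeds a constant multiple of $S$, no decoder of the signs improves the exponent $1/3$ on this code.

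**Keywords:** Error Correcting Output Codes, Support Vector Machines, Statistical Learning Theory.

## 1 Introduction and Notation

Output codes [7, 2] solve a problem with $Q\ge2$ classes by means of $S$ binary classifiers. The reduction is described by a matrix $M\in\{-1,0,1\}^{Q\times S}$ with columns $a_1,\dots,a_S$. Classifier $s$ learns to separate the classes marked $+1$ in $a_s$ from those marked $-1$, and does not see the others. We consider the multi-call setting, where the classifiers are trained independently and all examples have the same weight. Their outputs form a vector $f\in[-1,1]^S$, obtained by clipping the margins or by taking their signs.

Fix an input and let $p$ be its vector of class probabilities. For vectors $p,a$ we write $p(a)=\sum_qp_qa_q$. The *regret* of predicting class $q$ is $\max_jp_j-p_q$, and its mean over inputs is the excess over the Bayes error. The conditional hinge loss of $f_s$ is $p(|a_s|)-f_s\,p(a_s)$, which is minimized by the sign of $p(a_s)$. The average excess hinge loss is therefore

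$$r(p,f)=\frac1S\sum_{s=1}^S\big(|p(a_s)|-f_s\,p(a_s)\big).\tag{1}$$

For sign outputs this is twice the average excess classification error. We write $\bar r$ for its mean over inputs. Suitably regularized support vector machines (SVMs) with a universal kernel achieve $\bar r\to0$ [20]. The usual decoding rule is

$$\hat q\in\arg\max_q\sum_{s=1}^Sm_{qs}f_s.\tag{2}$$

It is Hamming decoding when $f$ consists of signs, and linear or soft-margin decoding when $f$ consists of clipped margins.

Passerini, Pontil and Frasconi [16] proposed to replace the margins by estimated probabilities, and reported better accuracy. Existing theory also favors probabilities. With exact probabilities, suitable codes are Bayes consistent under linear decoding [10, 18] or product decoding [12]. With signs, no code without zeros is consistent [13]: the vectors $(0.4,0.3,0.3)$ and $(0.3,0.4,0.3)$ give the same sign on every dichotomy. The all-pairs code is consistent with signs [9], but it has $\binom Q2$ columns. The regret bounds that do not grow with $Q$ use probability estimates, reweighted binary problems [13], or classifiers trained in sequence [4]. To our knowledge, no such bound was available for ordinary output codes of sign classifiers.

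We show that signs are enough, at nearly the same code length as exact probabilities. Section 2 recalls that length, which is about $\varepsilon^{-2}\log Q$ for regret $\varepsilon$. In Section 3 we prove that the sparse random code of [2], decoded by (2), needs only $O(\varepsilon^{-3}\log Q)$ columns. The exponent 3 is sharp for that code when there are many classes. Section 4 contains the main result: a code on which signs reach the exponent 2.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $e_q$ is the $q$-th unit vector.

## 2 Decoding from Conditional Probabilities

The facts in this section are essentially known and serve as a benchmark. Suppose that the entries of $M$ are independent random signs and that the classifiers know the exact probabilities, so that we may take $f_s=p(a_s)$. By Hoeffding's inequality, with high probability all inner products between distinct rows are at most $C\sqrt{S\log Q}$ in absolute value. Rule (2) then has regret $O(\sqrt{\log Q/S})$ for every $p$.

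The converse follows the argument for deterministic sketches in [14]. It uses a theorem of Alon [3]: if a real $Q\times Q$ matrix has diagonal entries at least $1/2$ and other entries at most $\delta$ in absolute value, where $1/(2\sqrt Q)\le\delta<1/4$, then its rank is at least $c\log Q/(\delta^2\log(1/\delta))$.

**Proposition 2.1** *Let $Q^{-1/2}\le\varepsilon\le1/10$. If a decoder that is given $p(a_s)$ and $p(|a_s|)$ for all $s$ has regret at most $\varepsilon$ for every $p$, then*
$$S\ge\frac{c\log Q}{\varepsilon^2\log(1/\varepsilon)}.$$

**Proof:** Let $V$ be the span of the vectors $a_s$, $|a_s|$ and $(1,\dots,1)$. Suppose that some $e_q$ is at sup-norm distance greater than $2\varepsilon$ from $V$. By duality there is $v\perp V$ with $\|v\|_1=1$ and $v_q>2\varepsilon$. Its positive and negative parts $v_+,v_-$ each have mass $1/2$.

Pick $j$ in the support of $v_-$. The two probability vectors $(v_\pm+\varepsilon e_j)/(1/2+\varepsilon)$ give the decoder the same input. A class in the support of $v_+$ has regret above $\varepsilon$ under the second, and any other class has regret above $\varepsilon$ under the first. Hence every $e_q$ is within $2\varepsilon$ of $V$, and Alon's theorem bounds $\dim V\le2S+1$ from below. □

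## 3 Hamming Decoding of Sparse Random Codes

The *sparse random code* of [2] has independent entries, equal to $0$ with probability $1/2$ and to $\pm1$ with probability $1/4$ each.

**Theorem 1** *With probability at least $1-1/Q$, the sparse random code has the following property. For all $p$ and all $f\in[-1,1]^S$, rule (2) has regret at most*
$$\max\Big\{C\Big(\frac{\log Q}S\Big)^{1/3},\ 34\sqrt{r(p,f)}\Big\}.$$
*Consequently, for every distribution and all binary classifiers, its excess error is at most $C(\log Q/S)^{1/3}+34\sqrt{\bar r}$.*

The zeros enter through the following lemma.

**Lemma 3.1** *Let $a$ be a random column, let $w\ge0$ have total mass at most 1, and put $W=w(a)$. For $0<\eta\le1$ there is $\gamma\ge\eta/2$ such that $P(|W|<\eta)\ge\gamma$ and $P(W\in J)\le3(1+|J|/\eta)\gamma$ for every interval $J$.*

**Proof:** Each entry of $a$ is distributed as the difference of two fair bits. Thus $W=U-U'$ with $U,U'$ i.i.d. in $[0,1]$. Let $\pi_l=P(l\eta\le U<(l+1)\eta)$ and $\gamma=\sum_l\pi_l^2$. Then $P(|W|<\eta)\ge\gamma$, and $\gamma\ge\eta/2$ because at most $1+1/\eta$ of the $\pi_l$ are nonzero. An interval of length $\eta$ has probability at most $\sum_l\pi_l(\pi_{l+t}+\pi_{l+t+1}+\pi_{l+t+2})$ for some $t$. By Cauchy–Schwarz this is at most $3\gamma$. □

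**Proof of Theorem 1:** We apply the sampling argument of [19] at all scales. Write $E$ for the mean over a random column and $\hat E$ for the average over the columns of $M$. For $k=1,2,4,\dots$ let $\mathcal G_k$ consist of the functions
$$a\mapsto|a_i-a_j|\,\mathbf 1\{\mathrm{sign}(a_i-a_j)\,v(a)\ge t\},$$
where $i,j$ are classes, $t$ is real and $v$ is an average of $k$ of the vectors $e_q$, repetitions allowed. Put $\mathcal G_{1/2}=\{0\}$. We have $|\mathcal G_k|\le Q^{5k}$. By Bernstein's inequality and a union bound, with probability at least $1-1/Q$,
$$|(\hat E-E)(g-g')|\le C\sqrt{\frac{k\log Q}S\,E|g-g'|}+\frac{Ck\log Q}S\tag{3}$$
for all $k$, $g\in\mathcal G_k$ and $g'\in\mathcal G_{k/2}$. We assume this event.

Fix $p$ and two classes with $p_i-p_j=6\eta>0$. Put $b=a_i-a_j$ and $y=\mathrm{sign}(b)\,p(a)$. Let $\gamma$ be given by Lemma 3.1 for $W=\sum_{q\ne i,j}p_qa_q$. Conditioning on $a_i,a_j$ gives
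$$P(b\ne0,\ y\in J)\le3(1+|J|/\eta)\gamma.\tag{4}$$

*The mean vote.* Pair each column having $b>0$ with the column obtained by exchanging $a_i$ and $a_j$. Their values of $y$ add up to $6\eta b$, so at least one of them is $3\eta$ or more. Both are when $b=2$ and $|W|\le3\eta$. Since $P(b=2)=1/16$,
$$E\,|b|\,(2\cdot\mathbf 1\{y\ge3\eta\}-1)\ge\gamma/4.\tag{5}$$

*The deviation.* Let $v_k$ be the empirical distribution of $k$ draws from $p$, and put $y_k=\mathrm{sign}(b)\,v_k(a)$. Given $a$, this variable has mean $y$ and variance at most $1/k$. By Chebyshev's inequality, $y_k$ and $y_{k/2}$ fall on different sides of $t$ with probability at most $\min\{1,3/(k(y-t)^2)\}$. By (4), the mean of this bound over $\{b\ne0\}$ is at most $C(1+1/(\eta\sqrt k))\gamma$. The latter quantity also dominates the first term of the chain, where $k=1$, because $\gamma\ge\eta/2$.

Let $A\ge8$ be a constant, and from now on let $k$ be the power of two in $[A/\eta^2,2A/\eta^2)$. Sum (3) over the powers of two up to $k$ and average over the draws. By Jensen's inequality,
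$$D:=\sup_t\big|(\hat E-E)\,|b|\,P(y_k\ge t\mid a)\big|\le C\sqrt{\frac{\gamma k\log Q}S}+\frac{Ck\log Q}S.\tag{6}$$

*Returning to $p$.* Let $\phi(t)=\eta^2/(\eta^2+(t-2\eta)^2)$, and let $\Phi(a)$ be the mean of $\phi(y_k)$ given $a$. Then $\phi(y)/2\le\Phi\le4\phi(y)$. The first bound is Jensen's inequality, and the second follows from $\phi(y_k)\le2\phi(y)(1+(y-y_k)^2/\eta^2)$. Chebyshev's inequality now gives
$$\mathbf 1\{y\ge3\eta\}-4\Phi/A\le P(y_k\ge2\eta\mid a)\le\mathbf 1\{y>\eta\}+4\Phi/A.$$
By (4), $E|b|\Phi\le C\gamma$. Since $\phi$ is a mixture of indicators of intervals, $|(\hat E-E)|b|\Phi|\le2D$. Also $|(\hat E-E)|b||\le D$. Together with (5), these bounds yield
$$\hat E\,|b|\,(2\cdot\mathbf 1\{y>\eta\}-1)\ge\gamma/4-C\gamma/A-5D.$$
Choose $A$ large. By (6), the right side is at least $\gamma/8\ge\eta/16$ whenever $\eta^3S\ge C\log Q$ with $C$ large enough.

Finally, every column $a$ and its output $f_s$ satisfy
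$$bf_s\ge|b|\,(2\cdot\mathbf 1\{y>\eta\}-1)-\frac2\eta\big(|p(a)|-f_s\,p(a)\big).$$
The score of $i$ in (2) therefore exceeds that of $j$ by at least $S(\eta/16-2r(p,f)/\eta)$. This is positive when $6\eta>34\sqrt{r(p,f)}$, and then $j$ is not selected. The last claim of the theorem follows from Jensen's inequality. □

Rule (2) uses the linear statistic of one-bit compressed sensing [17], and cube-root rates are known there for Gaussian measurements [15]. With discrete measurements, signs cannot in general recover a vector with large entries [1]. Theorem 1 shows that they still locate a nearly largest entry. Its exponent cannot be improved.

**Proposition 3.2** *Let $Q\ge CS$. With probability at least $0.8$, the sparse random code admits probability vectors $p,p'$ and a sign vector $f$ with $r(p,f)=r(p',f)=0$, such that every class has regret at least $cS^{-1/3}$ under $p$ or under $p'$.*

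**Proof:** Let $w$ give mass 3 to each of classes 1 and 2. Give masses $1/2,1/4,\dots$ to the next $\lceil\log_2S\rceil$ classes, and mass $1/N$ to each of the remaining $N\ge Q/2$. Put $\eta=c_0S^{-1/3}$ with $c_0$ small.

The dyadic masses contribute to $w(a)$ the difference of two independent variables, each uniform on a grid in $[0,1)$ of spacing at most $1/S$. Hence $P(|w(a)|\le2\eta)\le4\eta+1/S$. With probability at least $0.9$, the set $G=\{s:|w(a_s)|\le2\eta\}$ has at most $40\eta S+10$ elements.

Let $B$ consist of the last $N$ rows of $M$. For a unit vector $z$, Khintchine's inequality gives $E\|Bz\|_1\ge cN$. By symmetrization and contraction, the expected uniform deviation from this mean is at most $C\sqrt{SN}$. So with probability at least $0.9$, $\|Bz\|_1\ge cN\|z\|_2$ for all $z$. By duality, every $z$ then equals $B^\top v$ for some $v$ with $\|v\|_\infty\le\|z\|_2/(cN)$.

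Take $z_s=-\eta(m_{1s}-m_{2s})$ on $G$ and $z_s=0$ elsewhere. For small $c_0$ this gives $\|v\|_\infty\le1/N$. Put $u=\eta(e_1-e_2)+v$. Then $u(a_s)=0$ on $G$ and $|u(a_s)|<|w(a_s)|$ elsewhere. Normalizing the nonnegative vectors $w\pm u$ gives $p$ and $p'$. □

## 4 Codes of Nearly Optimal Length

Given a tolerance $r_0$, let $\mathcal C(f)$ be the polytope of probability vectors $p$ with $r(p,f)\le r_0$. We decode by
$$\hat q\in\arg\min_q\ \max_j\ \max_{p\in\mathcal C(f)}(p_j-p_q),\tag{7}$$
choosing any class if $\mathcal C(f)$ is empty. This takes $Q^2$ linear programs.

**Theorem 2** *For every $Q\ge2$ and $0<\varepsilon\le1/2$ there are a code $M\in\{-1,0,1\}^{Q\times S}$ and a tolerance $r_0$ with*
$$S\le\frac{C\log Q}{\varepsilon^2}\log^{62}\frac2\varepsilon,\qquad r_0\ge\frac{c\,\varepsilon^2}{\log^{39}(2/\varepsilon)},$$
*such that rule (7) has regret at most $\varepsilon$ whenever $r(p,f)\le r_0$. Consequently, for every distribution and all binary classifiers, its excess error is at most $\varepsilon+\bar r/r_0$.*

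Think of a column as one use of a balance. To compare classes $i$ and $j$, we weigh a large group containing $i$ against one containing $j$. The other members of these groups split into a few dyadic subgroups, which are weighed separately. A subgroup holding a fraction $2^{-d}$ of the classes is typically light, so about $2^{-d}/\varepsilon$ trial counterweights suffice for it. All the subgroups of one level thus cost about $1/\varepsilon$ columns.

The difficulty is that no weight is known. The counterweights must be made of other classes, and they must work for every $p$.

### 4.1 The Code

Let $L$ be an integer larger than a suitable absolute constant. Put
$$h=2^{-L},\qquad\kappa=L^{-6},\qquad R=\lceil L^{23}h^{-1}\log Q\rceil.$$
Let $n$ be the power of two in $[L^9,2L^9)$, and let $d_0=\log_2(4n)$. The *levels* are the integers $d_0\le d\le L$.

The *cells* of level $d$ are the dyadic intervals of length $2^{-d}$ in $[0,1/2)$. For each level we also fix $n$ intervals of length $2^{-d}$ in $[1/2,1)$, called *coins*. All coins are disjoint, which is possible because their total length is below $1/2$.

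The code consists of $R$ independent *blocks*. In a block, each class $q$ receives an independent uniform position $U_q\in[0,1)$. We identify an interval with the indicator vector of the classes that fall in it. Define the random *counterweights*
$$W_d=\sum_{J\text{ coin of level}\ge d}\xi_JJ,\qquad W_*=\sum_{J\text{ coin}}\xi^*_JJ.$$
The coefficients are independent and lie in $\{-1,0,1\}$. Each of the values $\pm1$ has probability $\kappa/2$ for $\xi_J$ and $1/4$ for $\xi_J^*$.

We keep only a short list of coefficient vectors. Consider the sets
$$\{\xi:|\alpha(\xi)|>|\beta(\xi)|+h\},\qquad\alpha,\beta\text{ affine}.\tag{8}$$
They have VC dimension $O(nL)$. Put $\delta_d=2^dh/(nL^4)$. By the $\epsilon$-net theorem [5], some list of $O(nL\delta_d^{-1}\log(1/\delta_d))$ coefficient vectors for $W_d$ meets every set (8) of probability above $\delta_d$. Fix one list for each level, and one for $W_*$ at precision $\delta_{d_0}$. With the coefficients ranging over these lists, the columns of a block are:

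- $W_*$;
- $I+W_d$, for every cell $I$ of level $d>d_0$;
- $I-I'+W_{d_0}$, for all distinct cells $I,I'$ of level $d_0$.

Their entries lie in $\{-1,0,1\}$. The list of level $d$ has size $O(L^{24}2^{-d}/h)$, so a block has $N=O(L^{33}/h)$ columns.

### 4.2 Background on Small-Ball Probabilities

We use the positivity of the characteristic functions of lazy random sums, as in [11]. Write $\mathbf e(x)=\exp(\sqrt{-1}\,x)$ and
$$k(x)=\Big(\frac{\sin(x/4h)}{x/4h}\Big)^4=\int\mathbf e(\omega x)K(\omega)\,d\omega.$$
Here $K$ is the density of a sum of four uniform variables on $[-1/4h,1/4h]$. It vanishes for $|\omega|>1/h$, and $K\ge ch$ for $|\omega|\le1/2h$.

Let $W$ be a real random variable with characteristic function $\varphi\ge0$, and put $Z=Ek(W)=\int\varphi K$. For every real $x$,
$$Ek(W+x)=\int\cos(\omega x)\,\varphi K\le Z,\tag{9}$$
$$E\big[|W+x|\,k(W+x)\big]\le ChZ,\tag{10}$$
$$Z\ge ch/w\quad\text{if }|W|\le w\text{ and }w\ge2h.\tag{11}$$
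For (10), note that $|x|k(x)\le4h\sqrt{k(x)}$, and that $\sqrt k$ is the characteristic function of a density bounded by $CK$. For (11), note that $\varphi\ge\cos1$ on $[-1/w,1/w]$.

For a vector $v$, the characteristic function of $v(W_d)$ is
$$\varphi^v_d(\omega)=\prod_{J\text{ coin of level}\ge d}\big(1-\kappa(1-\cos\omega v(J))\big)>0.$$

### 4.3 Bound on the Regret

Let $p$ be a probability vector with $p_i=p_j$, where $i\ne j$. A block *separates* $i$ and $j$ if they fall in distinct cells $I,I'$ of level $d_0$.

In that case, for $d>d_0$, let $X_d$ be the sibling of the level-$d$ cell containing $i$, that is, the other half of its parent. Define $X'_d$ likewise for $j$. We call $X_d,X_d'$ the *pieces* of level $d$, and $I-I'$ the piece of level $d_0$. Let $\Lambda,\Lambda'$ indicate the other classes in the level-$L$ cells of $i$ and $j$. Then
$$e_i-e_j=(I-I')-\sum_{d>d_0}(X_d-X'_d)-(\Lambda-\Lambda').\tag{12}$$
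A separating block is *good* for $(p,i,j)$ if:

(a) $p(\Lambda+\Lambda')\le400h$;

(b) for each $d$, the coins of level at least $d$ have total $p$-mass at most $400nL2^{-d}$;

(c) every piece $X$ of level $d$ satisfies $Ek(p(X+W_d))\ge Z_d/2$, where $Z_d=Ek(p(W_d))$.

Theorem 2 rests on two lemmas. The first says that one good block can detect a change in the order of $i$ and $j$.

**Lemma 4.1** *Consider a block that is good for $(p,i,j)$. Let $u$ satisfy $|u_q|\le p_q$ for all $q$ and $u_i-u_j=L^3h$. Then some column $a$ of the block has $|u(a)|>|p(a)|+h$.*

**Proof:** Suppose not. By the choice of the lists, for each piece $X$ of level $d$ the random vector $a=X+W_d$ satisfies
$$|u(a)|\le|p(a)|+h\quad\text{with probability at least }1-\delta_d.\tag{13}$$
The same holds for $a=W_*$ with $\delta_{d_0}$. We construct a character that is close to 1 on every term on the right of (12), but equals $-1$ on the left.

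*Step 1: the character.* Put $h'=L^2h$, $\theta=\pi/(L^3h)$ and $k'(x)=k(x/L^2)$. Bounds (9)–(11) hold for $k'$ with $h'$ in place of $h$. In particular $Z'=Ek'(p(W_*))\ge ch'$. By (13) and (10),
$$\mathrm{Re}\,E\big[k'(p(W_*))\,\mathbf e(\theta u(W_*))\big]\ge Z'(1-C\theta h')-2\delta_{d_0}\ge h.$$
The left side is an average of $\prod_J\cos^2\big((\omega p(J)+\theta u(J))/2\big)$ over $|\omega|\le1/h'$, the product being over all coins. This product is therefore at least $h$ at some $\omega_*$ with $|\omega_*|\le1/h'$. Put
$$\chi(x)=\mathbf e(\omega_*p(x)+\theta u(x)),\qquad\alpha_J=\omega_*p(J)+\theta u(J).$$
Since $\cos^2\le\exp(-\sin^2)$,
$$\sum_J\sin^2(\alpha_J/2)\le L.\tag{14}$$

*Step 2: the pieces.* Let $X$ be a piece of level $d$ and put $a=X+W_d$. By (b) and (11), $Z_d\ge c2^dh/(nL)$, so $\delta_d\le CZ_d/L^3$. Also $Z_d\ge ch$. On the event in (13) we have $|\chi(a)-1|\le(2|p(a)|+h)/h'$. Thus (9) and (10) give
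$$E[k(p(a))\chi(a)]=Ek(p(a))+O(Z_d/L^2).\tag{15}$$

Next we show that the same estimate holds with $\chi(W_d)$ in place of $\chi(a)$. We have
$$E[k(p(a))\chi(W_d)]=\int\mathbf e(\omega p(X))\,\psi(\omega)K(\omega)\,d\omega,$$
where, with products over the coins of level at least $d$,
$$\psi=\prod_J(1-2\kappa t_J^2),\quad t_J=\Big|\sin\frac{\omega p(J)+\alpha_J}2\Big|.$$
In the same notation $\varphi^p_d=\prod_J(1-2\kappa s_J^2)$, with $s_J=|\sin(\omega p(J)/2)|$. By (14), $\|s-t\|_2\le\sqrt L$.

If either product is at least $h^2$, its vector $s$ or $t$ has norm at most $\sqrt{L/\kappa}$. In that case
$$|\log(\psi/\varphi_d^p)|\le4\kappa\|s-t\|_2\|s+t\|_2\le12L\sqrt\kappa=12/L^2.$$
Hence $|\psi-\varphi_d^p|\le C\varphi_d^p/L^2+h^2$ for all $\omega$, and
$$E[k(p(a))\chi(W_d)]=Ek(p(a))+O(Z_d/L^2).\tag{16}$$
Since $\chi(a)=\chi(X)\chi(W_d)$, equations (15) and (16) together with (c) imply $|\chi(X)-1|\le C/L^2$.

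*Step 3: the contradiction.* By (a) and $|u|\le p$, also $|\chi(\Lambda-\Lambda')-1|\le C/L^2$. There are at most $2L$ pieces, so (12) gives $|\chi(e_i-e_j)-1|\le C/L$. But $p_i=p_j$ and $\theta(u_i-u_j)=\pi$, so $\chi(e_i-e_j)=-1$. □

**Lemma 4.2** *With positive probability, the following holds simultaneously for all $(p,i,j)$ with $i\ne j$ and $p_i=p_j$: more than $R/100$ blocks are good.*

**Proof:** We approximate $p$ by a vector $v$ from a small finite family. The approximation error will in general be much larger than $h$, so it controls only the low frequencies in (9). The high frequencies are handled separately in Step 3.

*Step 1: conditions (a) and (b).* Since $Rh\ge L^{23}\log Q$, Chernoff's bound gives the following event with probability at least $3/4$. For every level $d$:

- each class falls in any given coin of level $d$ in at most $2\cdot2^{-d}R$ blocks;
- each pair of classes shares a dyadic interval of length $2^{-d}$ in at most $2\cdot2^{-d}R$ blocks.

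Assume this event. Then the sum of $p(\Lambda+\Lambda')$ over the separating blocks is at most $4hR$. If $w_d$ denotes the mass in (b), the sum of $\sum_d2^dw_d$ over all blocks is at most $4nLR$. So each of (a) and (b) fails in at most $R/100$ separating blocks.

*Step 2: rounding.* Let $p^-$ be $p$ with coordinates $i,j$ set to zero. Then $p(X)=p^-(X)$ for every piece and every coin of a separating block. Call $q$ *light* if $p^-_q\le h$. Let $T\le1$ be the least power of two that is at least $h$ and at least the total $p^-$-mass of the light classes. Put $n'=L^{21}/h$ and $\tau=T/n'$.

Round each $p^-_q$, independently and without bias, to an adjacent multiple $v_q$ of $\tau$. Then
$$\sum_q\mathrm{Var}\,v_q\le\tau T+\tau^2/h\le2T^2/n'.$$
Let $\mathcal V$ be the family of pairs $(T,v)$ in which $T$ is a power of two in $[h,1]$ and:

- $v\ge0$ has entries in $(T/n')\mathbb Z$, with $v_i=v_j=0$;
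- $v$ has total mass at most 2 and at most $3n'$ nonzero entries;
- either $T=h$, or the entries $v_q\le2h$ have total mass at least $T/4$.

By Chebyshev's inequality, the rounded pair lies in $\mathcal V$ with probability above $3/4$. Counting gives $\log|\mathcal V|\le Cn'L\log Q$.

In a separating block, list the coins and the cells $I,I',X_d,X'_d$. The list has at most $2nL$ entries. By Step 1, a class other than $i,j$ lies in a given entry of level $d$ in at most $4\cdot2^{-d}R$ blocks. Writing $d(J)$ for the level of $J$, we get
$$E\sum_{\text{separating blocks}}\ \sum_{J\text{ listed}}2^{d(J)}\big(v(J)-p^-(J)\big)^2\le\frac{16RnLT^2}{n'}\le\frac{32RT^2h}{L^{11}}.$$
Apply Markov's inequality twice. There is $(T,v)\in\mathcal V$ such that, in all but $R/100$ of the separating blocks, every listed $J$ of level $d$ satisfies
$$|v(J)-p^-(J)|\le\frac{L^{-5}}{\omega_d},\qquad\text{where }\omega_d=\frac1{T\sqrt{h2^{-d}}}.\tag{17}$$
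Note that $\omega_{d+1}=\sqrt2\,\omega_d$ and $\omega_L\ge1/h$.

In Steps 3 and 4 we fix $(T,v)\in\mathcal V$ and consider one random block, conditioned only on separating positions $U_i,U_j$.

*Step 3: high frequencies.* We claim that
$$E\varphi^v_d(\omega)\le h^3\qquad\text{if }\omega_d<\omega\le1/h.\tag{18}$$
This range is empty if $T=h$, so let $T>h$. Put $\lambda=2^{-d}$, so that $\omega^2T^2h\lambda>1$. Let $\rho_q\in(-\pi,\pi]$ be the residue of $\omega v_q$ modulo $2\pi$, and let $V=\sum_q\rho_q^2$. Then $\sum_q|\rho_q|\le2/h$ and $hV\le2\pi$.

We first find a dyadic length $\lambda'\in[h,\lambda]$ such that $\lambda'V\le2\pi$ and a coin $J$ of that length has $E\cos\rho(J)\le1-c$.

If $\lambda V\ge1/128$, take the smallest dyadic $\lambda'\ge h$ with $\lambda'V\ge1/128$. Then
$$|E\,\mathbf e(\rho(J))|^2=\prod_q\big(1-2\lambda'(1-\lambda')(1-\cos\rho_q)\big)\le e^{-c\lambda'V}.$$

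Suppose instead that $\lambda V<1/128$. Fewer than $1/h$ classes have $v_q>2h$, and their residues have total absolute value at most $\sqrt{V/h}<\omega T/8$. The other classes have $\rho_q=\omega v_q$, and these residues sum to at least $\omega T/4$. Thus $A=\sum_q\rho_q\ge\omega T/8$. It follows that $\lambda A>1/(8\omega Th)\ge1/8$, while $hA\le2$. Choose $\lambda'$ with $\lambda'A\in[1/8,2]$. Then $\rho(J)$ has mean $\lambda'A$ and variance below $1/128$. By Taylor's formula,
$$E\cos\rho(J)\le\cos(1/8)+1/256<1.$$

In both cases, let $F=\sum_J(1-\cos\rho(J))$, summed over the $n$ coins of length $\lambda'$. Then $EF\ge cn$. Reveal the positions one at a time. As a function of $U_q$, the variable $F$ is constant outside a set of measure $n\lambda'$, and differs from that constant by at most $|\rho_q|$. Its Doob martingale therefore has increments at most $2\pi$ and total conditional variance at most $n\lambda'V\le2\pi n$.

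Bernstein's inequality for martingales [8] gives $P(F\le EF/2)\le e^{-cn}$. Since $\varphi_d^v\le e^{-\kappa F}$ and $\kappa n\ge L^3$, claim (18) follows. In particular, with probability at least $1-h$,
$$\sum_{d=d_0}^{L-1}\int_{\omega_d<|\omega|\le\omega_{d+1}}\varphi_d^vK\le h^2.\tag{19}$$

*Step 4: a listed cell behaves like a coin.* Let $X$ be a listed cell of level $d$, and put
$$\psi=\varphi_d^v\cdot\big(1-\kappa(1-\cos\omega v(X))\big).$$
Let $\nu$ be the probability measure with density proportional to $\psi K$. By (11), $\int\psi K\ge ch$. Sum over $X$ and the $n$ coins of level $d$. Jensen's inequality gives
$$\kappa\sum_J\int(1-\cos\omega v(J))\,d\nu\le\int\log\frac1\psi\,d\nu\le\log\frac1{\int\psi K}\le CL.$$

These $n+1$ intervals are disjoint and have the same length, and $v_i=v_j=0$. Their $v$-masses are thus exchangeable, also jointly with the masses of the other coins, and $\nu$ is symmetric in them. Hence the integral for $J=X$ has expectation at most $CL/(\kappa n)\le C/L^2$.

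The ratio $\psi/\varphi_d^v$ lies in $[1/2,1]$. For the piece $I-I'$ we use $1-\cos(x-y)\le2(1-\cos x)+2(1-\cos y)$. Markov's inequality now shows that, with probability at least $1-C/L$, every piece $X$ of level $d$ satisfies
$$\int(1-\cos\omega v(X))\,\varphi_d^vK\le\frac1{100}\int\varphi_d^vK.\tag{20}$$

*Step 5: condition (c).* A block separates $i,j$ with probability at least $1/5$. With probability at least $1/10$ it is separating and satisfies (19) and (20). We have $R\ge L^2n'\log Q$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ there are at least $R/20$ such blocks for every $i,j$ and every member of $\mathcal V$. Assume this event as well.

Given $(p,i,j)$, take $(T,v)$ from Step 2. At least $R/50$ blocks satisfy (a), (b), (17), (19) and (20). We check (c) for each of them.

For $|\omega|\le\omega_{d+1}$, bound (17) gives $|\log(\varphi_d^p/\varphi_d^v)|\le C\kappa nL\cdot L^{-5}\le C/L$. So the ratio lies in $[1/2,2]$ on this range. Moreover $\varphi_d\le\varphi_{d'}$ when $d\le d'$. Splitting the frequencies into the bands of (19), we obtain
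$$\int_{|\omega|>\omega_d}\varphi_d^vK\le h^2,\qquad\int_{|\omega|>\omega_d}\varphi_d^pK\le2h^2.$$
Put $\tilde Z=\int\varphi_d^vK$, which is at least $ch$. Then $Z_d\ge(\tilde Z-h^2)/2$. For a piece $X$ of level $d$, bounds (17) and (20) give
$$\int(1-\cos\omega p(X))\,\varphi_d^pK\le2\Big(\frac1{100}+\frac2{L^5}\Big)\tilde Z+4h^2\le\frac{Z_d}2.$$
By (9), this is (c). □

**Proof of Theorem 2:** Take the least admissible $L$ with $2L^3h\le\varepsilon$. Then $L\le C\log(2/\varepsilon)$ and $1/h\le CL^3/\varepsilon$. Fix blocks as in Lemma 4.2 and put $r_0=h/(100N)$. Since $S=RN$, both $S$ and $r_0$ obey the stated bounds.

Fix $f$ and write $\eta=L^3h$. Say that $i$ *dominates* $j$ if $p_i>p_j-\eta$ for all $p\in\mathcal C(f)$. We claim that, of any two classes, one dominates the other.

If not, convexity shows that $\mathcal C(f)$ contains two points $p\pm u$ with $p_i=p_j$ and $u_i-u_j=\eta$. Both are nonnegative, so $|u|\le p$. From $|x+y|+|x-y|=2\max(|x|,|y|)$ we get
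$$\sum_s\big(|u(a_s)|-|p(a_s)|\big)_+\le\frac S2\big(r(p+u,f)+r(p-u,f)\big)\le\frac{hR}{100}.$$
By Lemmas 4.1 and 4.2, more than $R/100$ terms of this sum exceed $h$. This contradiction proves the claim.

Now let $i$ dominate the largest number of classes, itself included. Every class $j$ is dominated by some class that $i$ dominates. Otherwise $j$ would dominate all of those classes and also itself, which is one more. Hence $p_i>p_j-2\eta$ for all $j$ and all $p\in\mathcal C(f)$.

The minimum in (7) is therefore at most $2\eta\le\varepsilon$. The bound on the excess error follows from Markov's inequality. □

## 5 Conclusions

Signs and exact probabilities need the same code length for worst-case regret $\varepsilon$, up to a power of $\log(1/\varepsilon)$, throughout the range $Q^{-1/2}\le\varepsilon\le1/10$. Independently trained SVMs can therefore approach the Bayes error to within any fixed $\varepsilon$ using $O(\log Q)$ machines and no calibration. The standard sparse random code with Hamming decoding already achieves this, at the price of a factor $1/\varepsilon$ in length.

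These results concern the reduction, and do not say how many examples each dichotomy requires. The logarithmic factor in Theorem 2 is too large for practical use, and we have not tried to reduce it. It remains open whether some code attains the exponent 2 with rule (2) itself.
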